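# A Short Proof of the Coding Theorem for Strategic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Tomala characterized the utility that an encoder can secure by committing to a code, when a decoder with state information and its own objective plays the best reply least favorable to the encoder. The alphabets are finite, the source is i.i.d. and the channel is memoryless. We give a short, self-contained proof of their theorem in the same generality. The earlier proofs perturb the target distribution to remove ties, then track the decoder's posterior beliefs along typical sequences. Both steps can be dropped. We choose the input distribution so that the channel carries exactly as much information as the target signal, and we convey this signal by a single race of exponential clocks. The inequality used for the converse then shows that, in the limit, the decoder learns nothing else about a randomly chosen source symbol. Its play is therefore a single-letter best reply.

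## I. Introduction

How can an encoder predict the actions of a decoder that is free to disregard the decoding rule? A classical coding theorem only has to show that the decoder *can* recover the intended description of the source. A self-interested decoder will also exploit anything else that the code reveals. A strategic coding theorem must therefore bound the decoder's knowledge from both sides.

In Economics, communication between agents with different objectives goes back to Crawford and Sobel [1]. In the Bayesian persuasion game of Kamenica and Gentzkow [2], the sender commits to a disclosure rule and the receiver best-replies. In Information Theory, Akyol, Langbort and Başar [3] studied this game for Gaussian sources and channels. Le Treust and Tomala solved it for many independent copies of a finite problem sharing a noisy channel, first without state information [4], then with state information at the decoder [5], [6]. The latter result, [5, Theorem III.3], is the subject of this article. When the two objectives coincide, it reduces to the theorems of Wyner and Ziv [7] and of Merhav and Shamai [8].

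The achievability proofs in [4]–[6] share one plan. The target distribution is first moved to a nearby one, for which the information constraint is strict and the relevant action of the decoder is unique. A code is then built from typical sequences, with covering and packing arguments. Conditionally on the absence of coding errors, the actual posterior beliefs are compared with the target beliefs in divergence. Two applications of Markov's inequality turn this into a statement about most stages, and a last estimate turns beliefs into utilities. In [5], the first and last steps are referred to [4]. The extension to two decoders in [9] follows the same route. We know of no simpler proof in the literature.

Our proof rests on the following observation. Let $U$ be the source, $Z$ the state information, $W$ the target signal and $V$ the action. Suppose the decoder can recover $W$ over a channel that carries at most $I(U;W|Z)$ bits per symbol. Then $I(U;W,V|Z)\le I(U;W|Z)$, so $V$ is independent of $U$ given $(Z,W)$. The decoder thus plays a strategy of the single-letter game. Since it could have played any such strategy, it plays an optimal one. These statements are preserved under limits, whether or not the decoder has ties.

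The contributions of this article are as follows.

- We prove [5, Theorem III.3] in full, for finite alphabets, an i.i.d. source and a memoryless channel. This includes the least favorable tie-breaking, the boundary of the information constraint, zero capacity and the cardinality bound.
- The achievability proof needs no perturbation of the target, no typical sequences, no binning and no estimate of posterior beliefs. The information inequality of the converse does the strategic part of the work.
- No coding theorem is invoked. We use only basic properties of entropy [10], Chebyshev's inequality, compactness, and the fact that a linear function on a polytope is maximized at a vertex.

Several ingredients are borrowed. Lemma 2 is the finite case of the Poisson matching lemma of Li and Anantharam [11], which builds on Li and El Gamal [12]. Our code combines the Wyner–Ziv and joint source-channel constructions of [11]. That a code operating at its information limit pins down the posterior distribution of the source was shown for lossy compression by Schieler and Cuff [13] and by Kostina and Verdú [14]. Related entropy counts appear in [4], [5] and in the work of Le Treust and Bloch [15]. Sampling a random stage is standard in coordination problems [16]. The converse and the cardinality arguments are essentially those of [4], [5], and are included for completeness. What we add is the way these ingredients are combined in the achievability proof.

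Sec. II recalls the model. Sec. III states the theorem and proves two lemmas. Sec. IV gives a binary example. The achievability and converse proofs are in App. A and B, and the cardinality bound is proved in App. C.

## II. Strategic Coding Problem

### A. Coding Strategies and Utility Functions

The alphabets $\mathcal U,\mathcal Z,\mathcal X,\mathcal Y,\mathcal V$ are finite, $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$, and logarithms are in base 2. The pairs $(U_i,Z_i)$ are i.i.d. with distribution $\mathcal P(u,z)$. The channel $\mathcal T(y|x)$ is memoryless, with capacity $C=\max_{\mathcal P(x)}I(X;Y)$. No full-support assumption is made. Conditional distributions given null events are fixed arbitrarily.

**Definition II.1 (Strategies and Utilities).** For a block length $n\ge1$, an encoding strategy is a map $\sigma:\mathcal U^n\to\Delta(\mathcal X^n)$, and a decoding strategy is a map $\tau:\mathcal Y^n\times\mathcal Z^n\to\Delta(\mathcal V^n)$. The input $X^n$ is drawn from $\sigma(\cdot|U^n)$, the channel outputs $Y^n$, and the actions $V^n$ are drawn from $\tau(\cdot|Y^n,Z^n)$. Given $\phi_{\mathsf e},\phi_{\mathsf d}:\mathcal U\times\mathcal Z\times\mathcal V\to\mathbb R$, the utilities of the encoder and of the decoder are

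$$\Phi^n_k(\sigma,\tau)=\mathbb E_{\sigma,\tau}\Big[\frac1n\sum_{i=1}^n\phi_k(U_i,Z_i,V_i)\Big],\qquad k\in\{\mathsf e,\mathsf d\}.\tag{1}$$

### B. Bayesian Persuasion Game

The encoder announces $\sigma$ before the source is drawn, and the decoder answers with a best reply.

**Definition II.2 (Robust Utility).** Let $\mathsf{BR}_{\mathsf d}(\sigma)=\operatorname{argmax}_\tau\Phi^n_{\mathsf d}(\sigma,\tau)$, which is non-empty and compact. The utility secured by $\sigma$ is

$$\Gamma^n(\sigma)=\min_{\tau\in\mathsf{BR}_{\mathsf d}(\sigma)}\Phi^n_{\mathsf e}(\sigma,\tau).\tag{2}$$

## III. Characterization

### A. Single-Letter Program with Information Constraint

**Definition III.1 (Target Distributions).** A *target* is a distribution $\mathcal Q(u,z,w)=\mathcal P(u,z)\mathcal Q(w|u)$, where the *signal* $W$ takes values in a finite set $\mathcal W$. Let $\mathbb Q_2(\mathcal Q)$ be the set of kernels $\kappa(v|z,w)$ that maximize $\mathbb E_{\mathcal Q\times\kappa}[\phi_{\mathsf d}(U,Z,V)]$, and let

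$$\Gamma(\mathcal Q)=\min_{\kappa\in\mathbb Q_2(\mathcal Q)}\mathbb E_{\mathcal Q\times\kappa}\big[\phi_{\mathsf e}(U,Z,V)\big].\tag{3}$$

Let $\mathbb Q_0$ be the set of targets with $|\mathcal W|=\min(|\mathcal U|+1,|\mathcal V|^{|\mathcal Z|})$ and $I(U;W|Z)\le C$. Define

$$\Phi^\star_{\mathsf e}=\sup_{\mathcal Q\in\mathbb Q_0}\Gamma(\mathcal Q).\tag{4}$$

The decoder's objective is linear in $\kappa$, so $\mathbb Q_2(\mathcal Q)$ always contains a deterministic rule $g:\mathcal Z\times\mathcal W\to\mathcal V$.

### B. Main Result

**Theorem III.2 (Le Treust and Tomala [5, Theorem III.3]).** *In the model of Sec. II,*

$$\forall\varepsilon>0,\ \exists\bar n,\ \forall n\ge\bar n,\qquad\sup_\sigma\Gamma^n(\sigma)\ge\Phi^\star_{\mathsf e}-\varepsilon,\tag{5}$$

$$\forall n\ge1,\qquad\sup_\sigma\Gamma^n(\sigma)\le\Phi^\star_{\mathsf e}.\tag{6}$$

Statement (5) is proved in App. A and statement (6) in App. B.

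### C. Two Lemmas

The first lemma bounds the decoder's knowledge from above. It serves in both halves of the proof. Throughout, $T$ is uniform on $\{1,\dots,n\}$ and independent of all other variables.

**Lemma 1 (Information Bound).** *Let $S$ be a finite random variable independent of $(U^n,Z^n)$, and suppose that the encoder uses a strategy $\sigma_S$ indexed by $S$. Then*

$$I(U_T;S,T,Y^n,Z^n\,|\,Z_T)\le I(X_T;Y_T).\tag{7}$$

*Proof.* We have

$$n\,I(U_T;S,T,Y^n,Z^n|Z_T)=nH(U|Z)-\sum_{i=1}^nH(U_i|S,Y^n,Z^n)\tag{8}$$

$$\le H(U^n|S,Z^n)-H(U^n|S,Y^n,Z^n)=I(U^n;Y^n|S,Z^n)\tag{9}$$

$$\le I(X^n;Y^n)\tag{10}$$

$$\le\sum_{i=1}^nI(X_i;Y_i)\le n\,I(X_T;Y_T).\tag{11}$$

Eq. (8) holds because $(U_T,Z_T)$ has distribution $\mathcal P$, and $Z_T$ is a function of $(T,Z^n)$.

Eq. (9) uses that the source is i.i.d. and independent of $S$, and that entropy is subadditive.

Eq. (10) uses the Markov chain $(S,U^n,Z^n)-X^n-Y^n$.

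Eq. (11) uses that the channel is memoryless, and that mutual information is concave in the input distribution. ∎

The second lemma bounds the decoder's knowledge from below. Let $\mathcal A$ be a finite set and let $(E_a)_{a\in\mathcal A}$ be independent exponential variables of mean 1, called *clocks*. For $p\in\Delta(\mathcal A)$, the winner of the race with speeds $p$ is

$$A[p]=\operatorname*{argmin}_{a\in\mathcal A}\ E_a/p(a),$$

with $E_a/0=+\infty$. It is almost surely unique.

**Lemma 2 (Matching, after [11, Lemma 1]).** *For $p,q\in\Delta(\mathcal A)$ and $a\in\mathcal A$ with $p(a)>0$,*

$$\Pr\big(A[p]=a\big)=p(a),\qquad\Pr\big(A[p]=a,\ A[q]\ne a\big)\le p(a)\cdot\frac{p(a)}{p(a)+q(a)}.\tag{12}$$

*Proof.* Suppose $q(a)>0$, and put $c_b=\max\{p(b)/p(a),\,q(b)/q(a)\}$, so that $c_a=1$. The element $a$ wins both races when $E_b>c_bE_a$ for all $b\neq a$. Hence

$$\Pr\big(A[p]=A[q]=a\big)=\int_0^\infty e^{-t}\prod_{b\ne a}e^{-c_bt}\,dt=\frac1{\sum_bc_b}.$$

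Taking $q=p$ gives the first claim. In general $\sum_bc_b\le1/p(a)+1/q(a)$, so the probability above is at least $p(a)q(a)/(p(a)+q(a))$. Subtracting from $p(a)$ gives the second claim. If $q(a)=0$, the second claim follows from the first. ∎

## IV. Example with Binary Source

This example shows why recovering the signal is not enough. It is not used in the proofs. We take the utilities of [5, Sec. IV], with $U$ uniform on $\{u_1,u_2\}$, no state information, and a noiseless binary channel. The encoder earns 1 from action $v_2$ and 0 from action $v_1$. The decoder strictly prefers $v_2$ exactly when its belief in $u_2$ exceeds $0.6$.

Consider the binary signal that induces the beliefs $0$ and $2/3$, with probabilities $1/4$ and $3/4$. Then $\Gamma(\mathcal Q)=3/4$ and $I(U;W)\approx0.311$, well below $C=1$. If the encoder sends $U^n$ itself, the decoder can certainly produce a sequence with the target statistics. But it prefers to match the source, and the encoder earns only $1/2$.

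The code of App. A instead uses Bernoulli inputs of parameter about $0.056$, whose entropy equals $I(U;W)$. The signal still gets through, and Lemma 1 leaves no room for anything else. The encoder then secures $3/4$ in the limit.

## Appendix A. Achievability Proof of Theorem III.2

Fix a target $\mathcal Q$ with $R:=I(U;W|Z)\le C$. It suffices to prove that

$$\liminf_{n\to\infty}\ \sup_\sigma\Gamma^n(\sigma)\ge\Gamma(\mathcal Q),\tag{13}$$

since (5) follows by choosing $\mathcal Q\in\mathbb Q_0$ with $\Gamma(\mathcal Q)>\Phi^\star_{\mathsf e}-\varepsilon$.

The function $I(X;Y)$ is continuous in the input distribution, vanishes at point masses, and has maximum $C$. We can therefore choose $\mathcal P(x)$ such that

$$I(X;Y)=R.\tag{14}$$

If $R=0$, we choose a point mass. We write $\mathcal P(x|y)$ for the conditional distribution derived from $\mathcal P(x)\mathcal T(y|x)$.

### A. Conveying the Signal

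Take $n$ large and $m=n-\lceil n^{2/3}\rceil$. We convey the signal at the first $m$ stages, using all $n$ channel inputs. Draw clocks on $\mathcal A=\mathcal W^m\times\mathcal X^n$, independently of the source, and define

$$p_{u^n}(w^m,x^n)=\prod_{i=1}^m\mathcal Q(w_i|u_i)\prod_{i=1}^n\mathcal P(x_i),\qquad q_{y^n,z^n}(w^m,x^n)=\prod_{i=1}^m\mathcal Q(w_i|z_i)\prod_{i=1}^n\mathcal P(x_i|y_i).$$

The encoder computes $A=(W^m,X^n)=A[p_{U^n}]$ and sends $X^n$. The *estimate* is $\hat A=(\hat W^m,\hat X^n)=A[q_{Y^n,Z^n}]$. For $i>m$, we let $\hat W_i$ be a fixed symbol of $\mathcal W$.

The clocks are independent of the source, and they affect $Y^n$ only through $X^n$. Hence, for $a=(w^m,x^n)$, the event $\{(U^n,Z^n,A,Y^n)=(u^n,z^n,a,y^n)\}$ has probability

$$\prod_{i=1}^n\mathcal P(u_i,z_i)\,\mathcal T(y_i|x_i)\cdot\Pr\big(A[p_{u^n}]=a\big).\tag{15}$$

By Lemma 2, the last factor is $p_{u^n}(a)$. So the triples $(U_i,Z_i,W_i)_{i\le m}$ are exactly i.i.d. with distribution $\mathcal Q$. The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with distribution $\mathcal P(x)\mathcal T(y|x)$, and the two families are independent.

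Intersecting the event with $\{\hat A\ne A\}$ replaces the last factor of (15) by $\Pr(A[p_{u^n}]=a,\ A[q_{y^n,z^n}]\ne a)$. Applying Lemma 2 again and summing gives

$$\Pr(\hat A\ne A)\le\mathbb E\big[\min(1,2^\Lambda)\big],\tag{16}$$

where

$$\Lambda=\log\frac{p_{U^n}(A)}{q_{Y^n,Z^n}(A)}=\sum_{i=1}^m\log\frac{\mathcal Q(W_i|U_i)}{\mathcal Q(W_i|Z_i)}-\sum_{i=1}^n\log\frac{\mathcal P(X_i|Y_i)}{\mathcal P(X_i)}.$$

Each term of the first sum has mean $H(W|Z)-H(W|U)=R$, because of the Markov chain $Z-U-W$. Each term of the second sum has mean $R$, by (14). The terms are independent and uniformly bounded. So $\Lambda$ has mean at most $-n^{2/3}R$ and variance $O(n)$.

If $R>0$, Chebyshev's inequality gives $\Pr(\Lambda>-n^{2/3}R/2)=O(n^{-1/3})$, and the right-hand side of (16) tends to 0. If $R=0$, then $\mathcal Q(\cdot|u)=\mathcal Q(\cdot|z)$ whenever $\mathcal P(u,z)>0$, and the input is constant. The two races then have the same speeds almost surely, so $\hat A=A$. In both cases,

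$$\Pr(\hat W^m\ne W^m)\longrightarrow0.\tag{17}$$

### B. The Decoder's Best Replies

Let $S$ be the pair of maps $u^n\mapsto A[p_{u^n}]$ and $(y^n,z^n)\mapsto A[q_{y^n,z^n}]$. It is a function of the clocks with finitely many values, and it is independent of the source. Each value $s$ defines a deterministic encoding strategy $\sigma_s$. Choose $\tau_s\in\mathsf{BR}_{\mathsf d}(\sigma_s)$ attaining the minimum in (2), and draw $V^n$ from $\tau_S(\cdot|Y^n,Z^n)$. Given $S=s$, the play is that of $(\sigma_s,\tau_s)$. The variable $S$ is only an averaging device, and the players need no common randomness.

Let $\pi_n\in\Delta(\mathcal U\times\mathcal Z\times\mathcal W\times\mathcal V)$ be the distribution of $(U_T,Z_T,\hat W_T,V_T)$, and denote its coordinates by $(U,Z,W,V)$. It has four properties:

$$\mathbb E_{\pi_n}[\phi_{\mathsf e}(U,Z,V)]\le\sup_\sigma\Gamma^n(\sigma),\tag{18}$$

$$\pi_n(u,z,w)\longrightarrow\mathcal Q(u,z,w),\tag{19}$$

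$$I_{\pi_n}(U;W,V|Z)\le R,\tag{20}$$

$$\mathbb E_{\pi_n}[\phi_{\mathsf d}(U,Z,V)]\ge\mathbb E_{\pi_n}[\phi_{\mathsf d}(U,Z,g(Z,W))]\quad\text{for all }g:\mathcal Z\times\mathcal W\to\mathcal V.\tag{21}$$

Eq. (18) holds because its left-hand side equals $\mathbb E[\Gamma^n(\sigma_S)]$.

Eq. (19) follows from (17), since $(U_i,Z_i,W_i)$ has distribution $\mathcal Q$ for $i\le m$, and $m/n\to1$.

Eq. (20) follows from Lemma 1 and data processing. Indeed, $(\hat W_T,V_T)$ is generated from $(S,T,Y^n,Z^n)$ alone. Moreover $X_T$ has distribution $\mathcal P(x)$, so $I(X_T;Y_T)=R$ by (14).

Eq. (21) expresses optimality. Given $S=s$, the estimate $\hat W^n$ is a function of $(Y^n,Z^n)$, so playing $g(Z_i,\hat W_i)$ at each stage $i$ is a decoding strategy. The best reply $\tau_s$ does at least as well, and we average over $s$.

### C. Passing to the Limit

Take a subsequence along which $\sup_\sigma\Gamma^n(\sigma)$ tends to its lower limit and $\pi_n$ converges to some $\pi$. By (19), the $(U,Z,W)$-marginal of $\pi$ is $\mathcal Q$. By (20) and the continuity of mutual information,

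$$I_\pi(U;V|Z,W)=I_\pi(U;W,V|Z)-I_\pi(U;W|Z)\le R-R=0.$$

Hence $\pi(u,z,w,v)=\mathcal Q(u,z,w)\,\kappa(v|z,w)$ for some kernel $\kappa$. By (21), $\kappa$ gives the decoder at least as much as every deterministic rule $g$, so $\kappa\in\mathbb Q_2(\mathcal Q)$. Finally, (18) and (3) give

$$\liminf_{n\to\infty}\ \sup_\sigma\Gamma^n(\sigma)\ge\mathbb E_{\mathcal Q\times\kappa}[\phi_{\mathsf e}(U,Z,V)]\ge\Gamma(\mathcal Q).$$

This proves (13), and therefore (5). ∎

## Appendix B. Converse Proof of Theorem III.2

The size of $\mathcal W$ is handled by the following lemma, proved in App. C.

**Lemma 3 (Cardinality).** *Every target $\mathcal Q$ with $I(U;W|Z)\le C$, on any finite set $\mathcal W$, satisfies $\Gamma(\mathcal Q)\le\Phi^\star_{\mathsf e}$.*

Fix $n$ and $\sigma$. As in [5], put $W=(T,Y^n,Z^{-T})$, where $Z^{-T}$ is $Z^n$ with its $T$-th coordinate deleted. Let $\mathcal Q$ be the distribution of $(U_T,Z_T,W)$.

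Given $T=i$ and $U_i=u$, the variable $Z_i$ has distribution $\mathcal P(z|u)$. It is also conditionally independent of $(Y^n,Z^{-i})$, because the source is i.i.d. and the encoder observes only $U^n$. Hence $\mathcal Q$ is a target. The variables $(Z_T,W)$ and $(T,Y^n,Z^n)$ determine each other, so Lemma 1 with constant $S$ gives $I(U_T;W|Z_T)\le C$.

A decoding strategy $\tau$ defines a kernel $\kappa(v|z,w)$, namely the distribution of $V_T$ given $(T,Y^n,Z^n)$. Every kernel arises in this way, by drawing the $n$ actions independently given $(Y^n,Z^n)$. Moreover,

$$\Phi^n_k(\sigma,\tau)=\mathbb E_{\mathcal Q\times\kappa}[\phi_k(U,Z,V)],\qquad k\in\{\mathsf e,\mathsf d\}.$$

Thus $\tau\in\mathsf{BR}_{\mathsf d}(\sigma)$ if and only if $\kappa\in\mathbb Q_2(\mathcal Q)$, and $\Gamma^n(\sigma)=\Gamma(\mathcal Q)$. Lemma 3 now gives (6). ∎

## Appendix C. Proof of Lemma 3

We shrink the signal alphabet twice, without increasing $I(U;W|Z)$ and without decreasing $\Gamma$.

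*Merging.* Take a deterministic best reply $g\in\mathbb Q_2(\mathcal Q)$, and let $W'=g(\cdot,W)\in\mathcal V^{\mathcal Z}$. Since $W'$ is a function of $W$, it defines a target and $I(U;W'|Z)\le I(U;W|Z)$. Every kernel based on $(Z,W')$ is also a kernel based on $(Z,W)$. By playing $W'(Z)$, the decoder still attains its optimum for $W$. So every best reply to $W'$ is a best reply to $W$, and the minimum in (3) does not decrease. We may therefore assume that $|\mathcal W|\le|\mathcal V|^{|\mathcal Z|}$.

*Reweighting.* Delete the symbols of probability zero, and let $\mu_w(u)=\mathcal Q(u|w)$. Given $W=w$, the pair $(U,Z)$ has distribution $\mu_w(u)\mathcal P(z|u)$. The decoder's problem and the minimum in (3) both split over $w$. Hence

$$\Gamma(\mathcal Q)=\sum_w\mathcal Q(w)\,\Psi_w,\qquad H(U|Z,W)=\sum_w\mathcal Q(w)\,h_w,$$

where the numbers $\Psi_w$ and $h_w$ depend only on $\mu_w$. Consider the weights $\lambda_w\ge0$ such that

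$$\sum_w\lambda_w\,\mu_w(u)=\mathcal P(u)\quad\text{for all }u\in\mathcal U,\qquad\sum_w\lambda_w\,h_w=H(U|Z,W).$$

The first group of equations forces $\sum_w\lambda_w=1$. These weights thus form a polytope, which contains $(\mathcal Q(w))_w$. Each of its points defines a target $\lambda_w\mu_w(u)\mathcal P(z|u)$, with the same value of $I(U;W|Z)$ and with utility $\sum_w\lambda_w\Psi_w$. This linear function is maximized at a vertex. Since there are $|\mathcal U|+1$ equations, a vertex has at most $|\mathcal U|+1$ non-zero coordinates.

Reweighting creates no new symbol, so the resulting signal takes at most $\min(|\mathcal U|+1,|\mathcal V|^{|\mathcal Z|})$ values. After adding unused symbols if necessary, it defines an element of $\mathbb Q_0$ whose utility is at least $\Gamma(\mathcal Q)$. ∎
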